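# A Short Proof of the Two-Set Structure of Static Appointment Scheduling Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, Liu, Topaloglu and Ziya study a clinic that offers appointment days to patients who arrive according to a Poisson process, choose according to the multinomial logit model, and may cancel or fail to show up. Suppose that the probability of keeping an appointment is nonincreasing in the delay, and that the show-up probability of a kept appointment does not depend on the delay. Their main structural result is that some optimal static policy then randomizes between two adjacent intervals of days. We prove this result from one inequality. The argument treats both of their formulations at once, and it needs neither their equivalence theorem nor their knapsack and fixed point arguments. We also give a short proof of their bound on the optimality gap, in a stronger form that does not involve the arrival rate. This bound allows delay-dependent show-up probabilities, and it assumes an integer capacity and a positive same-day show-up probability. Finally, for arbitrary show-up probabilities, we show that two sets differing in one day still suffice, although they need not be intervals.

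## 1 Introduction

A clinic that books appointments online has to decide which days to display. A longer menu attracts more patients, but it also draws them toward distant appointments, which are more often canceled. Feldman et al. (2014) model this tradeoff. A static policy in their model is a probability distribution over sets of days, so it could in principle involve exponentially many menus. They show that two are enough. When show-up probabilities are independent of the delay, it is optimal to open all days before some cutoff, close all days after it, and randomize only over the cutoff day. They also bound the loss from ignoring the current schedule.

We regard this characterization, which is their Proposition 2 and Corollary 3, as the main theorem. To cover both results announced in their abstract for the static model, we also prove the bound, which is their Proposition 5. All numbering and comparisons refer to their manuscript of May 21, 2013.

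The original proof of the characterization has four steps. It first introduces a knapsack problem parameterized by the probability of not booking, and then solves this problem greedily. Next, it uses continuity of the knapsack value to find a parameter that solves a fixed point equation. Finally, it converts the resulting booking probabilities into offer probabilities through a separately proved equivalence between two formulations.

We avoid all four steps. The profit depends on a single number, the load, so it is enough to reproduce the optimal load. One inequality shows that some interval of days carries at least this load. The empty interval carries none. Hence, as we open the days one at a time, two successive intervals bracket the optimal load, and a mixture of the two matches it. This is the whole proof of Theorem 1.

Section 2 discusses earlier work and identifies the ideas that we borrow. Section 3 sets up the model. Section 4 proves the characterization, the performance guarantee and an extension. Section 5 concludes. Two lemmas used only for the performance guarantee are proved in the appendix.

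## 2 Literature Review

The closest work is Feldman et al. (2014), to whom the model and the statement of Theorem 1 are due. Theirs is the only earlier proof of this statement that we know. The compact formulation in Section 4.1 comes from their paper and builds on Gallego et al. (2015) and Topaloglu (2013). Its change of variables goes back to Charnes and Cooper (1962), and Deng et al. (2026) give a recent treatment based on reweighting the offer probabilities. We use such a reweighting only in Section 4.4.

Our inequality comes from assortment optimization. Talluri and van Ryzin (2004) show that the efficient sets of the multinomial logit model are nested by revenue. Comparing each revenue with a target value is a standard way to linearize the assortment problem; see Rusmevichientong et al. (2010). We apply this comparison directly to a fractional solution, with retention probabilities in the role of revenues. Our contribution is the observation that this one comparison yields the entire characterization, with no need to describe efficient sets or to decompose the fractional solution.

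For the performance guarantee, we keep the outline of Feldman et al. (2014), which compares with a deterministic problem in the manner of Gallego and van Ryzin (1994). The telescoping sum in our Lemma 5 appears in their Lemma 8. The resulting estimate is a form of the known $1-1/\sqrt{2\pi C}$ correlation gap bound; see Yan (2011). Every argument is given in full, and no result of Feldman et al. (2014) is invoked.

## 3 Model Primitives

The scheduling horizon is $\mathcal T=\{0,1,\ldots,\tau\}$, where day $0$ is the current day. The daily numbers of requests are independent Poisson random variables with mean $\lambda>0$. Day $j$ has preference weight $v_j>0$. A patient who is offered $S\subset\mathcal T$ books day $j$ with probability $P_j(S)$ and leaves with probability $N(S)$, where

$$
N(S)=\frac{1}{1+\sum_{i\in S}v_i},\qquad P_j(S)=\mathbf 1(j\in S)\,v_j\,N(S).
$$

An appointment booked $j$ days ahead is retained, meaning not canceled, with probability $\bar r_j$. If it is retained, then the patient shows up with probability $s_j$. We write $\bar s_j=s_j\bar r_j$. These outcomes are independent across patients and independent of the history at the time of booking. As in the original model,

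$$
\bar r_0\ge \bar r_1\ge\cdots\ge \bar r_\tau\ge 0 .
$$

Each patient who shows up brings a revenue of one. Each retained appointment beyond the daily capacity $C$ costs $\theta\ge 0$.

At the start of each day, a policy chooses a probability distribution $h$ over the subsets of $\mathcal T$. Each request on that day is offered an independent draw from $h$. A general policy may use the entire history, whereas a static policy uses the same $h$ every day. Starting from a fixed finite schedule, we evaluate a policy by the limit superior of its average expected daily profit. We let $V^*$ be the supremum of this quantity over all policies.

## 4 Static Model

A distribution $h$ induces the booking probabilities $x_j(h)=\sum_S h(S)P_j(S)$ and the no-booking probability $u(h)=\sum_S h(S)N(S)$. For a vector $x=(x_0,\ldots,x_\tau)$, define

$$
\alpha(x)=\lambda\sum_{j\in\mathcal T}\bar r_jx_j,\qquad 
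\beta(x)=\lambda\sum_{j\in\mathcal T}\bar s_jx_j,\qquad
\Pi(x)=\beta(x)-\theta\,\mathbb E\big\{[\mathsf{Pois}(\alpha(x))-C]^+\big\}.
$$

By Poisson thinning, the static policy $h$ earns $\Pi(x(h))$ per day. The static problem is therefore

$$
\max\big\{\Pi(x(h)) : h \text{ is a probability distribution over the subsets of }\mathcal T\big\}. \tag{1}
$$

### 4.1 Reformulation

The compact formulation works with booking probabilities directly:

$$
\Pi^*=\max_{(x,u)\in X}\Pi(x),\qquad 
X=\Big\{(x,u):\ \sum_{j\in\mathcal T}x_j+u=1,\ \ 0\le x_j\le v_ju\ \text{ for all } j\in\mathcal T\Big\}. \tag{2}
$$

The maximum is attained because $X$ is nonempty and compact and $\Pi$ is continuous. Every point of $X$ has $u>0$, since $u=0$ would force $x=0$ and violate the equality constraint. The definition of $P_j(S)$ gives

$$
\frac{x_j(h)}{v_j}=\sum_{S\ni j}h(S)N(S)\ \le\ \sum_S h(S)N(S)=u(h), \tag{3}
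$$

so $(x(h),u(h))\in X$. Thus, problem (2) is a relaxation of problem (1). In particular, if $h$ induces an optimal solution to (2), then $h$ is optimal for (1). We need nothing else about the relation between the two problems.

### 4.2 Static Model under Delay-Independent Show-up Probabilities

Let $S_{-1}=\emptyset$ and $S_k=\{0,1,\ldots,k\}$ for $k\in\mathcal T$. The next theorem contains both Proposition 2 and Corollary 3 of Feldman et al. (2014).

**Theorem 1.** *Suppose that $s_j=s_0$ for all $j\in\mathcal T$. Then, for some $k\in\mathcal T$, problem (1) has an optimal solution $h^*$ supported on $S_{k-1}$ and $S_k$. The induced point $(x^*,u^*)=(x(h^*),u(h^*))$ is optimal for problem (2) and satisfies*

$$
u^*=\frac{x_0^*}{v_0}=\cdots=\frac{x^*_{k-1}}{v_{k-1}}\ \ge\ \frac{x_k^*}{v_k}\ \ge\ \frac{x^*_{k+1}}{v_{k+1}}=\cdots=\frac{x^*_\tau}{v_\tau}=0. \tag{4}
$$

*Proof.* Since $\beta(x)=s_0\,\alpha(x)$, the profit $\Pi(x)$ depends on $x$ only through the *load* $\sum_j\bar r_jx_j$. Write $\rho(S)=\sum_j\bar r_jP_j(S)$ for the load of the set $S$.

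Let $(x,u)$ be optimal for (2), and let $z$ be its load. Since $z\le\bar r_0$ and the $\bar r_j$ are nonincreasing, the set $\{j:\bar r_j\ge z\}$ equals $S_\ell$ for some $\ell\in\mathcal T$. The constraints of (2) give

$$
z\,u\;=\;\sum_{j\in\mathcal T}(\bar r_j-z)\,x_j\;\le\;\sum_{j\in S_\ell}(\bar r_j-z)\,v_j\,u. \tag{5}
$$

Dividing by $u>0$ and collecting the terms in $z$, we obtain $z\le\rho(S_\ell)$.

Let $k$ be the first index in $\mathcal T$ with $z\le\rho(S_k)$. Since $\rho(S_{-1})=0$, we have $\rho(S_{k-1})\le z\le\rho(S_k)$, so some mixture $h^*$ of $S_{k-1}$ and $S_k$ has load exactly $z$. It therefore earns $\Pi(x)=\Pi^*$, which gives optimality in both problems. The days before $k$ belong to both sets and the days after $k$ belong to neither, so (3) yields (4). □

The theorem holds for any ordering of the $\bar r_j$ once we relabel the days in decreasing order of $\bar r_j$. The proof also applies to every point of $X$, optimal or not, so the attainable loads form the interval $[0,\max_k\rho(S_k)]$. To solve the static problem, we can maximize the profit over this interval and then mix the first two successive sets that bracket the maximizer.

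### 4.3 Performance Guarantee

We now allow the show-up probabilities to depend on the delay. Replacing the Poisson random variable by its mean, we define

$$
D(x)=\beta(x)-\theta\,[\alpha(x)-C]^+,\qquad Z=\max_{(x,u)\in X}D(x).
$$

The following standard bound is Lemma 4 of Feldman et al. (2014). The appendix gives a proof that requires neither a steady state nor the equivalence of (1) and (2).

**Lemma 2.** *We have $V^*\le Z$.*

Let $p=v_0/(1+v_0)$ be the probability that a patient books when only the current day is offered.

**Theorem 3.** *Suppose that $C$ is a positive integer and $\bar s_0>0$. Then*

$$
\Pi^*\ \ge\ (1-\delta)\,V^*,\qquad\text{where}\quad \delta=\frac{\theta}{s_0\,p\,\sqrt{2\pi C}}. \tag{6}
$$

*Proof.* Offering nothing shows that $\Pi^*\ge0$ and $V^*\ge 0$, so we may assume that $\delta\le1$. Let $M=\min\{\lambda\bar r_0,C\}$.

Consider offering $\{0\}$ with probability $M/(\lambda\bar r_0)$ and offering nothing otherwise. This policy has $\alpha=pM\le C$ and $\beta=s_0pM$, so $Z\ge s_0pM$.

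Every point of $X$ has $\alpha(x)\le\lambda\bar r_0$. By Lemma 5 in the appendix, it follows that

$$
D(x)-\Pi(x)\ \le\ \frac{\theta M}{\sqrt{2\pi C}}\ =\ \delta\,s_0pM\ \le\ \delta Z .
$$

Evaluating this inequality at a maximizer of $D$ and using Lemma 2, we obtain $\Pi^*\ge(1-\delta)Z\ge(1-\delta)V^*$. □

After canceling $\sqrt\lambda$ and substituting $\bar s_0=s_0\bar r_0$, Proposition 5 of Feldman et al. (2014) reads

$$
\frac{\Pi^*}{V^*}\ \ge\ 1-\frac{\theta}{s_0\,\min\{p,\ C/(\lambda\bar r_0)\}\,\sqrt{2\pi C}}.
$$

Theorem 3 implies this bound because the minimum is at most $p$. The improvement is strict when $\theta>0$ and $\lambda\bar r_0p>C$, that is, when same-day demand alone exceeds capacity. For instance, take $C=36$, $\lambda=144$, $v_0=\bar r_0=1$, $s_0=0.9$ and $\theta=1.5$. The earlier guarantee is about 56%, whereas (6) gives about 78%.

### 4.4 Extension to Delay-Dependent Show-up Probabilities

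Without a common show-up probability, intervals need not be optimal. If $\tau=1$, $\bar r_0=\bar r_1=s_1=1$ and $s_0=\theta=0$, then the only optimal static policy always offers $\{1\}$. Nevertheless, a standard extreme point argument shows that two sets still suffice. It also shows that the value $\Pi^*$ in Theorem 3 is always earned by a static policy.

**Proposition 4.** *For arbitrary show-up probabilities, there are a day $k$, a set $S\subset\mathcal T\setminus\{k\}$ and a distribution $h$ supported on $S$ and $S\cup\{k\}$ such that $\Pi(x(h))=\Pi^*$.*

*Proof.* Let $\alpha^*$ be the value of $\alpha$ at an optimal solution to (2). The linear function $\beta$ attains its maximum over the polytope $X\cap\{\alpha(x)=\alpha^*\}$ at a vertex $(x,u)$, and this vertex is optimal for (2).

There are $\tau+2$ variables and two equality constraints, so at least $\tau$ of the inequalities $0\le x_j\le v_ju$ are tight at this vertex. Since $u>0$, each of the $\tau+1$ days accounts for at most one tight inequality. Hence, there is a day $k$ such that $x_j\in\{0,v_ju\}$ for all $j\ne k$. Let $S=\{j\neq k: x_j=v_ju\}$ and $t=x_k/(v_ku)\in[0,1]$, and set

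$$
h(S)=\frac{(1-t)\,u}{N(S)},\qquad h(S\cup\{k\})=\frac{t\,u}{N(S\cup\{k\})}.
$$

The equalities in (3) give $u(h)=u$ and $x(h)=x$. The total weight of $h$ equals $u(h)+\sum_jx_j(h)=1$, so $h$ is a distribution. □

Since (2) is a relaxation of (1), Proposition 4 also recovers the equivalence of the two problems, which is Proposition 1 of Feldman et al. (2014).

## 5 Conclusion

Under delay-independent show-up probabilities, the two-set structure follows from two facts. The profit depends only on the load, and the chain of intervals starts at load zero and reaches the largest feasible load. Inequality (5) proves the second fact, and it is the only step that ties the choice model to the order of the days. For problem (1), the same argument therefore applies to any choice model in which an interval maximizes the load. Identifying other such models that fit patient behavior is a natural next step.

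## A Appendix: Omitted Results

### A.1 Proof of Lemma 2

Fix a policy. Let $\bar h$ be the expected average of the distributions that it uses on days $1,\ldots,n$, and let $x=x(\bar h)$. In expectation, the appointments *booked* on these days include $n\alpha(x)$ that are retained and $n\beta(x)$ whose patients show up.

The appointments *due* on these days differ from those booked only through the initial schedule and the bookings of the last $\tau$ days. The expected number of such appointments is bounded independently of $n$. Thus, on a day drawn uniformly from $1,\ldots,n$, the expected numbers of retained appointments and show-ups are $\alpha(x)+O(1/n)$ and $\beta(x)+O(1/n)$.

By Jensen's inequality for $[\,\cdot-C]^+$, the expected profit on this day is at most $D(x)+O(1/n)$. Since $(x,u(\bar h))\in X$ by (3), we have $D(x)\le Z$. Letting $n\to\infty$ completes the proof. □

### A.2 Lemma 5

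**Lemma 5.** *If $Y$ is Poisson with mean $\alpha\ge0$ and $C$ is a positive integer, then*

$$
\mathbb E\{[Y-C]^+\}-[\alpha-C]^+\ \le\ \frac{\min\{\alpha,C\}}{\sqrt{2\pi C}}.
$$

*Proof.* Let $q_i=\mathbb P\{Y=i\}$, so that $i\,q_i=\alpha\,q_{i-1}$ for $i\ge1$. For $m\in\{C,C+1\}$, we have

$$
[Y-C]^+=(Y-C)\,\mathbf 1(Y\ge m),\qquad [\alpha-C]^+\ge(\alpha-C)\,\mathbf 1(Y\ge m).
$$

Subtracting and taking expectations, we find that the left side in the lemma is at most

$$
\sum_{i\ge m}(i-\alpha)\,q_i=\alpha\sum_{i\ge m}(q_{i-1}-q_i)=\alpha\,q_{m-1}.
$$

This quantity equals $\alpha q_C$ for $m=C+1$ and $Cq_C$ for $m=C$. Finally, $q_C=e^{-\alpha}\alpha^C/C!$ is largest at $\alpha=C$. Stirling's inequality $C!\ge\sqrt{2\pi C}\,(C/e)^C$, which holds for all integers $C\ge1$ by Robbins (1955), then gives $q_C\le1/\sqrt{2\pi C}$. □
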